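# A short proof of the equivalence theorem for Z-transformations on proper cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Gowda and Tao showed that for a **Z**-transformation on a proper cone in a finite dimensional space, the **Q**-property, inverse positivity, the **S**-property and positive stability are equivalent. Their proof relies on Karamardian's theorem, degree theory and a Perron–Frobenius theorem for cross-positive maps. We prove the full result by one cycle of short implications, using only elementary convexity and one application of Brouwer's fixed point theorem on the unit ball. We also show that the result in turn implies Brouwer's theorem. As applications, we shorten the proof that the **Q** and **P** properties of a **Z**-transformation agree on the Lorentz cone, and show that they need not agree on the cone of $3\times3$ positive semidefinite matrices.

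**Keywords** Z-transformation · Proper cone · Linear complementarity problem · Positive stability

**Mathematics Subject Classification** 90C33 · 15B48 · 17C55

## 1 Introduction

Let $M$ be a real square matrix with no positive entry off the diagonal, that is, a **Z**-matrix. It is classical ([2], Chap. 6) that the following four statements are then equivalent:

1. Every linear complementarity problem with matrix $M$ is solvable.
2. $M$ has an entrywise nonnegative inverse.
3. $M$ sends some positive vector to a positive vector.
4. The spectrum of $M$ lies in the open right half-plane.

Analogous equivalences hold for the Lyapunov and Stein transformations on the semidefinite cone [9,10]. Gowda and Tao [12] unified these results by means of **Z**-transformations, the negatives of the cross-positive maps of Schneider and Vidyasagar [18]. Their central result, stated as Theorems 6 and 7 in [12], extends the four statements and their duals to all proper cones. Their results on sums, products, diagonal stability and the Lorentz cone rest on it.

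The proof in [12] calls on three outside results. Karamardian's existence theorem [14] derives solvability from the cone version of statement 3. Homotopy invariance of the degree, together with a limiting argument for unbounded sequences, derives solvability from a spectral condition. The Perron–Frobenius theorem for cross-positive maps [18] supplies positive stability. The equivalences that do not involve complementarity go back to Stern [20]; see also [1], and [4] for a treatment through the associated differential equation. A later analog for tensors [8] again uses degree theory and Perron–Frobenius theory.

The objective of this paper is to prove both theorems at once without these three results. Two devices replace them.

- A complex eigenvector, suitably scaled, produces a complementary pair. The **Z**-inequality for this pair says that the eigenvalue has positive real part.
- The data vector $q$ is multiplied by the weight $1-\|x\|$, which vanishes on the unit sphere. A fixed point of one explicit map of the unit ball is then either a scaled solution or an eigenvector with a nonpositive eigenvalue. No a priori bound, homotopy or passage to the limit is needed.

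Both devices have classical roots. The first adapts the largest-coordinate argument of Gershgorin [7] to a cone. The second combines the projection method of Hartman and Stampacchia [13] and Eaves [5] with the radial retraction of Schaefer [17]; a related alternative for general complementarity problems is due to Smith [19]. From [12] we keep the observation that the **Z**-inequality can force a complementary vector to vanish. It appears in the first and last steps of our cycle, and is proved there.

The paper is arranged as follows. Section 2 lists the background facts. Section 3 contains the entire proof. The remaining sections are complements. Section 4 recovers Brouwer's theorem from the result. Section 5 treats the Lorentz cone and gives a counterexample to the conjecture posed at the end of [12].

## 2 Preliminaries

Throughout, $V\neq\{0\}$ is a finite dimensional real Hilbert space, $L:V\to V$ is linear, and $L^T$ is its adjoint. We fix a *proper* cone $K$, that is, a closed convex cone with $K\cap(-K)=\{0\}$ and $K-K=V$. Its interior is $K^\circ$, and its dual is
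$$K^*=\{y:\langle x,y\rangle\ge0\text{ for all }x\in K\}.$$

### 2.1 Convexity and fixed points

We use the following standard facts (see [16]). The cone $K$ is the closure of $K^\circ$, the dual $K^*$ is proper, and $K^{**}=K$. If $d\in K^\circ$, then for some $r>0$,
$$\langle d,y\rangle\ge r\|y\|\qquad(y\in K^*).\tag{1}$$
The nearest point projection $\Pi_K$ onto $K$ is continuous, and
$$p=\Pi_K(w)\ \Rightarrow\ p\in K,\quad p-w\in K^*,\quad\langle p,p-w\rangle=0.\tag{2}$$

Our only topological tool is Brouwer's theorem [3]: *a continuous map of the closed unit ball of $V$ into itself has a fixed point.*

### 2.2 LCP concepts

A pair $(x,y)$ is *complementary* if $x\in K$, $y\in K^*$ and $\langle x,y\rangle=0$. For $q\in V$, the problem $\mathrm{LCP}(L,K,q)$ asks for an $x$ such that $(x,Lx+q)$ is complementary. We write

- $L\in\mathbf Q(K)$ if $\mathrm{LCP}(L,K,q)$ is solvable for every $q\in V$;
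- $L\in\mathbf Z(K)$ if $\langle Lx,y\rangle\le0$ for every complementary pair $(x,y)$.

We call $L$ *positive stable* if all its complex eigenvalues have positive real part.

Two consequences of the definition will be used. If $L\in\mathbf Z(K)$, then $L^T\in\mathbf Z(K^*)$ and $L+tI\in\mathbf Z(K)$ for all real $t$. If $S$ is linear and $S(K)\subseteq K$, then $I-S\in\mathbf Z(K)$.

## 3 The equivalence theorem

The following statement combines Theorems 6 and 7 of [12].

**Theorem 1** *For a proper cone $K$ and $L\in\mathbf Z(K)$, the conditions below are equivalent.*

(a) $L\in\mathbf Q(K)$.

(b) *$L$ is invertible and $L^{-1}(K)\subseteq K$ (equivalently, $L^{-1}(K^\circ)\subseteq K^\circ$).*

(c) *$Ld\in K^\circ$ for some $d\in K^\circ$ (the **S**-property).*

(d) *$L$ is positive stable.*

(e) *Every real eigenvalue of $L$ is positive.*

(f) *$L+\varepsilon I$ is invertible for every $\varepsilon\ge0$.*

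*They are also equivalent to each of* (a\*), (b\*), (c\*), *the conditions obtained from* (a), (b), (c) *on replacing $(L,K)$ by $(L^T,K^*)$.*

*Proof* (a) ⇒ (b): Given $q\in K$, let $x$ solve $\mathrm{LCP}(L,K,-q)$ and put $y=Lx-q$. Then
$$\|y\|^2=\langle Lx,y\rangle-\langle q,y\rangle\le0,$$
so $Lx=q$. Thus $K\subseteq L(K)$. Since $K$ spans $V$, the map $L$ is invertible and $L^{-1}(K)\subseteq K$. The two inclusions in (b) follow from each other by taking interiors and closures.

(b) ⇒ (c): Take $d=L^{-1}q$ for any $q\in K^\circ$.

(c) ⇒ (d): Let $Lz=\lambda z$ with $0\ne z\in V+iV$, and extend $\langle\cdot,\cdot\rangle$ complex linearly in its first argument. By (1), the set
$$D=\{y\in K^*:\langle d,y\rangle=1\}$$
is compact and generates the cone $K^*$, so it spans $V$. Hence $y\mapsto|\langle z,y\rangle|$ attains a positive maximum over $D$ at some $y_0$. Dividing $z$ by $\langle z,y_0\rangle$, we may assume
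$$\langle z,y_0\rangle=1\quad\text{and}\quad|\langle z,y\rangle|\le1\quad(y\in D).$$
Then $x=d-\operatorname{Re}z$ satisfies $\langle x,y\rangle\ge0$ on $D$, with equality at $y_0$. So $x\in K^{**}=K$, the pair $(x,y_0)$ is complementary, and
$$0\ge\langle Lx,y_0\rangle=\langle Ld,y_0\rangle-\operatorname{Re}\lambda .$$
Since $Ld\in K^\circ$, this gives $\operatorname{Re}\lambda\ge\langle Ld,y_0\rangle>0$.

(d) ⇒ (e) ⇒ (f): These are immediate.

(f) ⇒ (a): Fix $q\in V$. For $\|x\|\le1$, define
$$p(x)=\Pi_K\big(x-Lx-(1-\|x\|)\,q\big).$$
By Brouwer's theorem, the map $x\mapsto p(x)/\max\{1,\|p(x)\|\}$ of the unit ball has a fixed point $x$. Thus $p(x)=(1+\varepsilon)x$, where $\varepsilon\ge0$, and $\varepsilon=0$ unless $\|x\|=1$. By (2), the pair $(x,y)$ is complementary, where
$$y=Lx+\varepsilon x+(1-\|x\|)\,q .$$
If $\|x\|=1$, then $y=(L+\varepsilon I)x$ and
$$\|y\|^2=\langle Lx,y\rangle+\varepsilon\langle x,y\rangle\le0,$$
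contrary to (f). Hence $\|x\|<1$ and $\varepsilon=0$, so $x/(1-\|x\|)$ solves $\mathrm{LCP}(L,K,q)$.

This closes the cycle. Applied to $L^T\in\mathbf Z(K^*)$, it shows that each of (a\*), (b\*), (c\*) is equivalent to the positive stability of $L^T$. This is (d), because $L$ and $L^T$ have the same eigenvalues. ∎

*Remark 1* The step (f) ⇒ (a) uses only that $K$ is a closed convex cone. It shows that a **Z**-transformation on such a cone either has the **Q**-property or has an eigenvector in $K$ with a nonpositive eigenvalue.

*Remark 2* A note following Theorem 6 in [12] obtains one more equivalent condition from a theorem of the alternative:
$$x\in K,\ -Lx\in K\ \Rightarrow\ x=0 .$$
It also fits into the cycle. It follows from (b) because $K\cap(-K)=\{0\}$, and it implies (a) by Remark 1.

## 4 Recovering Brouwer's theorem

For **Z**-matrices, Theorem 1 can be proved without topology, so one may ask whether Brouwer's theorem is stronger than the general case requires. The next result shows that it is not: any proof of Theorem 1 yields, by an elementary argument, a proof of Brouwer's theorem.

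On $R^m\times R^m$, consider
$$K=R^{2m}_+,\qquad L(\xi,\eta)=(\xi,\eta-\xi).\tag{3}$$
Here $I-L$ maps $K$ into itself, and $1$ is the only eigenvalue of $L$. So, whatever the inner product on $R^{2m}$, the map $L$ is a positive stable **Z**-transformation, and Theorem 1 gives $L\in\mathbf Q(K)$.

**Proposition 1** *Brouwer's theorem follows from the assertion that the map in* (3) *belongs to $\mathbf Q(K)$ for every $m$ and every inner product on $R^{2m}$.*

The choice of $A$ and the last paragraph of the proof follow the imitation game argument of McLennan and Tourky [15]. We add the passage from $A$ to a **Z**-transformation.

*Proof* Let $f$ be a continuous self-map of a closed Euclidean ball $B$, and let $\delta>0$. Choose $z_1,\dots,z_m\in B$ so that every point of $B$ is within $\delta$ of one of them. Let $A$ be the matrix with entries
$$a_{ij}=1+\|z_i-f(z_j)\|^2 .$$
Below, inequalities are entrywise and $\mathbf 1$ is the vector of ones. Take $c\ge\max a_{ij}$, and put $G=c(I+\mathbf 1\mathbf 1^T)$ and $C=G-A\ge0$. For large $k>0$, the symmetric matrix
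$$H=\begin{bmatrix}G&C\\ C^T&kI\end{bmatrix}$$
is positive definite. Give $R^{2m}$ the inner product $x^THy$, so that $K^*=\{y:Hy\ge0\}$.

Let $(\xi,\eta)\ge0$ solve $\mathrm{LCP}(L,K,q)$ for $q=H^{-1}(-\mathbf 1,k\mathbf 1)$. This means that
$$u=A\xi+C\eta-\mathbf 1\ge0,\qquad v=C^T\xi+k(\eta+\mathbf 1-\xi)\ge0,$$
and $\xi_iu_i=\eta_iv_i=0$ for all $i$. If $\xi_i>0$, then $0=u_i\ge\xi_i-1$. Hence $\xi\le\mathbf 1$, so $v\ge k\eta$, and therefore $\eta=0$. Thus $A\xi\ge\mathbf 1$, with equality in each row where $\xi_i>0$. In particular, $\xi\ne0$.

Put $\mu=\xi/\sum_j\xi_j$ and $w=\sum_j\mu_jf(z_j)\in B$. Then
$$(A\mu)_i=\|z_i-w\|^2+1+\sum_j\mu_j\|f(z_j)-w\|^2 .$$
Every index $i$ with $\mu_i>0$ minimizes this expression, and so satisfies $\|z_i-w\|\le\delta$. Consequently,
$$\|f(w)-w\|\le\max\{\|f(z)-f(z')\|:z,z'\in B,\ \|z-z'\|\le\delta\}.$$
The right side tends to zero with $\delta$, by uniform continuity. So the minimum of $\|f(w)-w\|$ over the compact set $B$ is zero. ∎

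## 5 The P-property in Euclidean Jordan algebras

In this section, $V$ is a Euclidean Jordan algebra and $K=K^*$ is its cone of squares. We recall that two elements operator commute exactly when they have spectral decompositions in a common Jordan frame ([6], Lemma X.2.2). As in [11], $L$ has the **P**-*property* if $x=0$ is the only element that operator commutes with $Lx$ and satisfies $x\circ Lx\in-K$.

Our first result is Theorem 13 of [12]. The shift $L+tI$ comes from one subcase of the proof given there. Applying it at the outset removes the division into cases.

**Theorem 2** *If $K$ is the Lorentz cone and $L\in\mathbf Z(K)$, then $L\in\mathbf Q(K)$ if and only if $L$ has the **P**-property.*

*Proof* Assume the **P**-property. If $Lx=-\varepsilon x$ with $\varepsilon\ge0$, then $x$ operator commutes with $Lx$ and $x\circ Lx=-\varepsilon x^2\in-K$, so $x=0$. Thus (f) of Theorem 1 holds, and $L\in\mathbf Q(K)$.

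Conversely, let $L\in\mathbf Q(K)$, and suppose that $x\ne0$ violates the **P**-property. The algebra has rank two, so for some Jordan frame $\{e_1,e_2\}$,
$$x=\lambda_1e_1+\lambda_2e_2,\qquad Lx=\mu_1e_1+\mu_2e_2,\qquad\lambda_i\mu_i\le0,\qquad\lambda_1\ne0 .$$
For $t=-\mu_1/\lambda_1\ge0$, the vector $(L+tI)x$ is a multiple of $e_2\in K$. By Theorem 1, the **Z**-transformation $L+tI$ is positive stable and hence satisfies (b). Therefore $x\in K\cup(-K)$, and after a change of sign we may assume $x\in K$.

Now each $\mu_i\le0$. This follows from $\lambda_i\mu_i\le0$ when $\lambda_i>0$, and from the **Z**-inequality for the pair $(x,e_i)$ when $\lambda_i=0$. So $-Lx\in K$, and Remark 2 gives $x=0$, a contradiction. ∎

Gowda and Tao conjectured that Theorem 2 holds in every Euclidean Jordan algebra. The following example, which to our knowledge is new, shows that it already fails in rank three.

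*Example 1* Let $V=\mathcal S^3$ and $K=\mathcal S^3_+$, with the trace inner product and $X\circ Y=\frac12(XY+YX)$. Put
$$u=(2,0,1)^T,\qquad v=(0,2,1)^T,\qquad w=(1,1,-2)^T,$$
$$N=2ww^T,\qquad M=N+\operatorname{diag}(1,2,-2)=\begin{bmatrix}3&2&-4\\2&4&-4\\-4&-4&6\end{bmatrix}.$$
The leading $2\times2$ block of $M$ is positive definite and $\det M=0$, so $M\in K$. Hence
$$S(X)=\tfrac13(u^TXu)\,M+(v^TXv)\,N$$
maps $K$ into itself, and $L=I-S\in\mathbf Z(K)$.

Since $w$ is orthogonal to $u$ and $v$, we have $S(N)=0$ and $S(M)=\frac23M+6N$. The range of $S$ lies in the span of $M$ and $N$, so the eigenvalues of $S$ are $0$ and $\frac23$. Thus $L$ is positive stable, and $L\in\mathbf Q(K)$ by Theorem 1.

For $X=\operatorname{diag}(1,0,-1)$, however, $S(X)=M-N$. Therefore
$$LX=\operatorname{diag}(0,-2,1),\qquad X\circ LX=\operatorname{diag}(0,0,-1)\in-K .$$
Diagonal matrices operator commute, so $L$ does not have the **P**-property.

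**Concluding remarks and open problems.** Each of the three substantive steps in the proof of Theorem 1 applies the **Z**-inequality to a single complementary pair. Only the last step uses a fixed point, and Proposition 1 shows that for general proper cones the theorem is as strong as Brouwer's. The cones in that proposition need not be self-dual. We do not know whether, for symmetric cones, the **Q**-property of a positive stable **Z**-transformation can be proved by convexity alone.
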